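# A LEVEL SET ALGORITHM FOR REVERSE CONVEX PROGRAMS: A COUNTEREXAMPLE AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben Saad and Jacobsen asserted that their level set algorithm converges to an optimal solution of a linear program with one additional reverse convex constraint. We show that, under their assumptions, the assertion is true in dimensions one and two and false in every higher dimension. In the counterexample the polytope is a cube, and the algorithm stops after finitely many operations at a point which is not even a local minimum. We also give a short proof that, under the same assumptions, the algorithm becomes correct in every dimension if its last step is replaced by a classical edge search.

## 1. Introduction

If $g$ is concave, the inequality $g(x)\le 0$ removes a convex set from the space and is called a reverse convex constraint. What it leaves of a polytope may be disconnected, so that a linear function may have local minima there which are not global.

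Tuy [9] introduced the cuts on which many methods for such problems rest. Hillestad [3] gave a finite edge search for linear programs with one reverse convex constraint. Hillestad and Jacobsen [4] showed that some optimal solution lies on an edge of the polytope and derived another finite method. Later, Kuno and Shiguro [5] gave a pivoting method which needs only polynomial space.

Ben Saad and Jacobsen [1] proposed to slide $n$ points along the surface $g=0$ until they enter the polytope, and then to cut with hyperplanes through these points. Their main result [1, theorem 2] asserts convergence to an optimal solution. They subsequently published a note [2] commenting on the algorithm. We have not seen the text of that note. It may well report a failure of the method, and we claim no priority for the observation that the method can fail.

Our aim was a simpler proof of [1, theorem 2] at full strength. **No such proof exists, because the theorem is false.** Under the assumptions of [1], listed in section 2, we prove the following instead.

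- In the first pass of the algorithm, the sliding points converge, and their limits have an explicit description (theorem 1).
- The asserted theorem holds for $n\le 2$ (theorem 2). The behavior in the plane was noted informally in [1, section 3].
- With a different last step, the algorithm is correct for every $n$ (theorem 3).
- As published, the algorithm fails on an explicit problem for every $n\ge3$ (theorem 4). For $n=3$ it also fails with a strictly concave quadratic $g$ (section 6).

The replacement step is not a new method. It is an edge search in the manner of [3,4], and its proof uses the monotone paths which underlie Murty's ranking of vertices [6]. No result of [1] is used below. The counterexample in section 5 can be read directly after section 3.

## 2. Definitions

Let $F_A=\{x\in\mathbb R^n\mid Ax\ge b\}$ be a bounded polytope, and put

$$G=\{x\mid g(x)\le0\},\qquad G^c=\{x\mid g(x)>0\},\qquad F=F_A\cap G.$$

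The problem is $\min\{c^Tx\mid x\in F\}$. The assumptions of [1], which hold throughout, are:

1. $g$ is continuous and concave on $\mathbb R^n$.
2. $G^c$ is non-empty and bounded.
3. $F_A$ has non-empty interior.
4. A point $y\in\operatorname{Int}(F_A)\cap\partial G$ is given.
5. The solution $x^0$ found for $\min\{c^Tx\mid x\in F_A\}$ is a nondegenerate vertex.

**DEFINITION 1**

Let $x^0\in G^c$. For $u\ne x^0$, $\pi(u)$ is the first zero of $g$ on the half-line from $x^0$ through $u$.

**DEFINITION 2**

$C[a^1,\dots,a^m]$ is the set of nonnegative combinations of $a^1,\dots,a^m$. If $a^1-x^0,\dots,a^n-x^0$ are linearly independent, $\mathcal H^+[a^1,\dots,a^n]$ is the closed half-space which has $a^1,\dots,a^n$ on its boundary and does not contain $x^0$.

**DEFINITION 3**

If $x^0=0\in G^c$, the gauge of $G^c$ is $p(x)=\inf\{t>0\mid x\in tG^c\}$.

The set $G^c$ is open, bounded and convex. Hence $p$ has the usual properties of a gauge [8]: it is continuous, positively homogeneous, subadditive, and positive away from the origin, and

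$$G=\{p\ge1\},\qquad \partial G=\{p=1\},\qquad \pi(u)=u/p(u).$$

## 3. Statement of the algorithm

The algorithm of [1] is as follows.

**Step I.** Find the vertex $x^0$ of assumption 5.

**Step II.** If $x^0\in G$, stop with $x^0$. Otherwise let $v^1,\dots,v^n$ be the neighboring vertices of $x^0$ and put $z^i=\pi(v^i)$.

**Step III.** For each $i$, repeat the following while $z^i\notin F_A$: let $u^i$ be the last point of $F_A$ on the segment from $y$ to $z^i$, and replace $z^i$ by $\pi(u^i)$. Denote by $z_*^i$ the final point or, as in [1], the limit if the repetition is infinite.

**Step IV.** For each $i$, let $x_*^i$ minimize $c^Tx$ over $F_A\cap\mathcal H_i^+$, where

$$\mathcal H_i^+=\mathcal H^+[z_*^1,\dots,z_*^{i-1},y,z_*^{i+1},\dots,z_*^n].$$

- (a) If $\min_i c^Tz_*^i>\max_i c^Tx_*^i$, the new $x^0$ is a cheapest $x_*^i$.
- (b) Otherwise, the new $x^0$ is a cheapest $z_*^i$.

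Append the constraint $c^Tx\ge c^Tx^0$ and return to Step II.

The *corrected algorithm* performs Steps I–III once and then, in place of Step IV, the following step.

**Step IV′.** Let $x^*$ be a cheapest $z_*^i$, and mark $x^0$. While some marked vertex $x$ with $c^Tx<c^Tx^*$ is unscanned, scan it. To scan $x$ is to treat each neighbor $v$ of $x$ in $F_A$ as follows:

- If $v\in G^c$, mark $v$.
- If $v\in G$, find the first point $z$ of $G$ on the edge from $x$ to $v$, and replace $x^*$ by $z$ if $c^Tz<c^Tx^*$.

When no such vertex remains, stop with $x^*$.

## 4. Convergence of the algorithm

If the vertex found in Step I lies in $G$, it is optimal and both algorithms return it. We therefore suppose that it lies in $G^c$, and translate it to the origin. Then $c^Tx\ge0$ on $F_A$. By nondegeneracy, $v^1,\dots,v^n$ form a basis and $F_A\subset C[v^1,\dots,v^n]$. Since $y$ is an interior point,

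$$y=a_1v^1+\dots+a_nv^n,\qquad a_1,\dots,a_n>0. \tag{1}$$

If $n=1$, then $z_*^1=\pi(v^1)=y$. For $n\ge2$, consider the arcs

$$\zeta_i(t)=\pi\big((1-t)v^i+ty\big),\qquad 0\le t\le1,$$

and let $\tau_i$ be the least $t$ with $\zeta_i(t)\in F_A$. This number exists and is less than $1$, because $\zeta_i$ is continuous, $F_A$ is closed, and $\zeta_i(1)=y\in\operatorname{Int}(F_A)$.

**THEOREM 1**

Let $n\ge2$. In the first pass, Step III converges to $z_*^i=\zeta_i(\tau_i)\in\partial F_A\cap\partial G$. For each $i$, the vectors $y$ and $z_*^j$, $j\ne i$, form a basis, so that $\mathcal H_i^+$ is well defined.

*Proof*

Drop the index $i$, and let $z_k,u_k$ be the successive points of Step III, starting from $z_1=\zeta(0)$. For $t<1$, the chord $[\zeta(t),y]$ meets each ray through $\zeta(t')$, $t\le t'\le1$, exactly once, and it meets them in the order of $t'$.

Suppose $z_k=\zeta(t_k)$ with $t_k<\tau$. The chord $[z_k,y]$ meets the ray through $\zeta(\tau)$ at a point $q$. Convexity gives $p(q)\le1$, so $q\in[0,\zeta(\tau)]\subset F_A$. Hence $u_k\in(z_k,q]$, and $z_{k+1}=\zeta(t_{k+1})$ with $t_k<t_{k+1}\le\tau$.

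If the repetition ends, it therefore ends at $\zeta(\tau)$. Otherwise $t_k$ increases to some $t\le\tau$. An accumulation point of $\{u_k\}$ then lies in $F_A$, on the chord $[\zeta(t),y]$, and on the ray through $\zeta(t)$. It must be $\zeta(t)$, and so $t=\tau$.

The point $\zeta(\tau)$ lies on an edge of $F_A$ if $\tau=0$, and is a limit of points outside $F_A$ if $\tau>0$. In both cases it belongs to $\partial F_A\cap\partial G$.

Finally, $\tau_j<1$ gives $z_*^j=\lambda_jy+\mu_jv^j$ with $\mu_j>0$. Thus the span of $y$ and the $z_*^j$, $j\ne i$, contains every $v^j$ with $j\neq i$. By (1) it contains $v^i$ as well. □

**THEOREM 2**

If $n\le2$, the algorithm of [1] stops at an optimal solution after at most one execution of Step IV.

*Proof*

If $n=1$, then $z_*^1=y$ is optimal and $F_A\cap\mathcal H_1^+=F$. Case (b) applies and returns $y$.

Let $n=2$ and $\gamma=\min_i c^Tz_*^i$. We first show that $\gamma$ is the optimal value. If $x\in F$, then $\pi(x)\in[0,x]\subset F_A$. By (1), $\pi(x)=\zeta_i(t)$ for some $i$ and $t$, and necessarily $t\ge\tau_i$. Hence

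$$x\in C[z_*^1,y]\cup C[y,z_*^2]=C[z_*^1,z_*^2].$$

Write $x=\alpha z_*^1+\beta z_*^2$ with $\alpha,\beta\ge0$. Then $\alpha+\beta\ge p(x)\ge1$, which is Tuy's cut, and so $c^Tx\ge(\alpha+\beta)\gamma\ge\gamma$. Since both $z_*^i$ are feasible, $\gamma$ is the optimal value. In particular $c^Ty\ge\gamma$.

Now let $x\in F_A\cap\mathcal H_i^+$. Then $x=\alpha z_*^j+\beta y$, where $j\ne i$ and $\alpha+\beta\ge1$. If $\alpha,\beta\ge0$, then $c^Tx\ge\gamma$. If $\alpha<0$, subadditivity applied to $\beta y=x+|\alpha|z_*^j$ gives $p(x)\ge\alpha+\beta\ge1$. Then $x\in F$, and again $c^Tx\ge\gamma$. The case $\beta<0$ is symmetric.

Both linear programs thus have value at least $\gamma$. Case (b) selects an optimal $z_*^i$, and Step II stops there. □

For the corrected algorithm we use the fact on which the simplex method rests [7]: a vertex of a polytope which does not minimize a given linear function has a neighbor where the function is smaller. It follows that every vertex of $F_A$ is joined to $x^0$ by an edge path along which $c^Tx$ never increases. Indeed, descend first to the optimal face, and then descend within that face using a linear function minimized only at $x^0$.

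**THEOREM 3**

For every $n$, Step IV′ stops after finitely many scans at an optimal solution.

*Proof*

Each vertex is scanned at most once. The point $x^*$ is always feasible, and its cost never increases. Suppose that, at termination, some $w\in F$ has $c^Tw<c^Tx^*$.

The polytope $Q=F_A\cap\{x\mid c^Tx\le c^Tw\}$ is not contained in the convex set $G^c$, so it has a vertex $w'\in G$. This point lies on an edge of $F_A$. Otherwise it would be relatively interior to a face of dimension at least two, and hence the midpoint of a segment of $Q$ on which the cost is constant.

From $w'$, move along that edge to an endpoint of no greater cost, and continue to $x^0$ along a path of nonincreasing cost. Every point visited is cheaper than $x^*$. Now follow the path backwards from $x^0$. Let $z$ be its first point in $G$, let $x$ be the last vertex strictly before $z$, and let $[x,v]$ be the edge along which the path leaves $x$.

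The vertices of the path from $x^0$ to $x$ lie in $G^c$ and are cheaper than $x^*$. By induction along the path, all of them were marked and scanned. Also $v\in G$, since otherwise $z\in[x,v]\subset G^c$. The scan of $x$ therefore found $z$, so $c^Tx^*\le c^Tz$, a contradiction. □

This proof asks nothing of the initial $x^*$ except feasibility. One may therefore start Step IV′ from $x^*=y$ and omit Step III. The whole method then requires one linear program and finitely many exact line searches along edges. No polynomial bound on their number is claimed.

## 5. Construction of test problems

We now show that the restriction $n\le2$ in theorem 2 cannot be relaxed. Let $e^1,\dots,e^n$ be the unit vectors.

**Example 1: A cube in dimension $n\ge3$**

Take

$$F_A=[0,2]^n,\qquad c=(1,6,7,\dots,n+4),\qquad y=(1,\dots,1),$$

$$g(x)=\min\big\{\,4-|x_1|-4|x_2-x_3|,\ \ 1-|x_2|,\ \dots,\ 1-|x_n|\,\big\}.$$

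**THEOREM 4**

For every $n\ge3$, example 1 satisfies assumptions 1–5 and has optimal value $5$. The algorithm of [1] stops after finitely many operations at $e^2$, which has value $6$ and is not a local minimum.

*Proof*

The function $g$ is a minimum of continuous concave functions, and $0\in G^c\subset(-4,4)\times(-1,1)^{n-1}$. The point $y$ is the center of the cube, and it lies in $\partial G$ because $g(ty)=1-t$ for $0\le t\le1$. The unique solution of Step I is the nondegenerate vertex $x^0=0$. Thus the assumptions hold.

Step II gives $z^1=4e^1$ and $z^j=e^j$ for $j\ge2$. Only $z^1$ is outside the cube, and Step III moves it twice:

| $z^1$ | $u^1$ | $\pi(u^1)$ |
|---|---|---|
| $(4,0,\dots,0)$ | $(2,\frac23,\dots,\frac23)$ | $(3,1,\dots,1)$ |
| $(3,1,\dots,1)$ | $(2,1,\dots,1)$ | $(2,1,\dots,1)$ |

Hence $z_*^1=(2,1,\dots,1)$ and $z_*^j=e^j$ for $j\ge2$. For each $i$, the vectors $y$ and $z_*^j$, $j\ne i$, are linearly independent, and substituting them shows that

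$$\mathcal H_i^+=\{x\mid x_2+\dots+x_n-(n-2)x_i\ge1\}. \tag{2}$$

Since $n\ge3$, every $x\in F_A\cap\mathcal H_i^+$ satisfies $\sum_{j\ge2,\,j\ne i}x_j\ge1$. Each $e^j$ whose index occurs in this sum belongs to $F_A\cap\mathcal H_i^+$. The linear programs of Step IV therefore have the unique solutions

$$x_*^i=e^2\quad(i\ne2),\qquad x_*^2=e^3.$$

The cheapest $z_*^i$ is also $e^2$, since $c^Tz_*^1\ge15$. As $6\le7$, case (b) sets $x^0=e^2$. This point is in $G$, so Step II stops, with value $6$.

Now let

$$w=(2,\tfrac12,0,\dots,0).$$

The segment from $e^2$ to $w$ consists of the points $(2t,1-t/2,0,\dots,0)$, $0\le t\le1$. They lie in the cube, satisfy $g=0$, and have cost $6-t$. Thus $e^2$ is not a local minimum, and $w$ is feasible with cost $5$.

To see that $w$ is optimal, let $x\in F$. If $x_j\ge1$ for some $j\ge2$, then $c^Tx\ge6$. Otherwise $x_1+4|x_2-x_3|\ge4$, and

$$c^Tx\ge x_1+6|x_2-x_3|\ge6-x_1/2\ge5. \qquad\square$$

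The failure does not come from the test in Step IV, since case (a) would select $e^2$ too. It comes from [1, lemma 4], according to which the half-spaces $\mathcal H_i^+$ cover $F$. At $w$, the left side of the inequality in (2) is at most $\frac12$ for every $i$, so $w$ lies in none of them. The proof of that lemma takes $g$ to be nonnegative on the whole half-line from $y$ through such a point. Here, however,

$$g\big(y+t(w-y)\big)\le3-3t<0\qquad\text{for }t>1.$$

## 6. Numerical results

The function in example 1 is piecewise linear. The following computation, in which all values are exact, shows that smoothness and strict concavity do not restore the theorem.

**Example 2: A three-dimensional quadratic example**

Keep $F_A=[0,2]^3$, $c=(1,6,7)$ and $y=(1,1,1)$, and let

$$g(x)=3+x_1-x_2-x_3-(x_1-x_3)^2-\left(x_3-\tfrac12x_2\right)^2-\tfrac74x_2^2.$$

The quadratic part is negative definite, so $G^c$ is an open ellipsoid. With $w=(2,\frac12,0)$ we have

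$$g(0)=3,\qquad g(y)=g(e^2)=g(e^3)=g(w)=0.$$

Assumptions 1–5 hold, and again $x^0=0$, $z_*^2=e^2$ and $z_*^3=e^3$.

As $t$ increases from $0$ to $1$, the ray through $\zeta_1(t)$ leaves the cube at $(2,r,r)$, where $r$ increases from $0$ to $2$. The point $\zeta_1(t)$ lies in the cube exactly when

$$g(2,r,r)=(1-r)(1+3r)\le0,$$

that is, when $r\ge1$. Theorem 1 gives $z_*^1=(2,1,1)$. Step IV therefore receives the same data as in example 1, and the algorithm stops at $e^2$ although $w$ is feasible and cheaper. Table 1 summarizes the run.

**Table 1.** Examples 1 and 2 for $n=3$.

| Point | Coordinates | Cost |
|---|---|---|
| $y$ | $(1,1,1)$ | 14 |
| initial $x^0$ | $(0,0,0)$ | 0 |
| $z_*^1$ | $(2,1,1)$ | 15 |
| $z_*^2=x_*^1=x_*^3$ | $(0,1,0)$ | 6 |
| $z_*^3=x_*^2$ | $(0,0,1)$ | 7 |
| point returned by the algorithm of [1] | $(0,1,0)$ | 6 |
| feasible point $w$ | $(2,\frac12,0)$ | 5 |

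## References

[1] S. Ben Saad and S.E. Jacobsen, A level set algorithm for a class of reverse convex programs, Ann. Oper. Res. 25 (1990) 19–42.

[2] S. BenSaad and S.E. Jacobsen, Comments on a reverse convex programming algorithm, J. Global Optimization 5 (1994) 95–96.

[3] R.J. Hillestad, Optimization problems subject to a budget constraint with economies of scale, Oper. Res. 23 (1975) 1091–1098.

[4] R.J. Hillestad and S.E. Jacobsen, Linear programs with an additional reverse convex constraint, Appl. Math. Optimization 6 (1980) 257–269.

[5] T. Kuno and Y. Shiguro, A polynomial-space finite algorithm for solving a class of reverse convex programs, Technical Report CS-TR-07-8, University of Tsukuba (2007).

[6] K.G. Murty, Solving the fixed charge problem by ranking the extreme points, Oper. Res. 16 (1968) 268–279.

[7] C. Papadimitriou and K. Steiglitz, *Combinatorial Optimization: Algorithms and Complexity* (Prentice Hall, 1982).

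[8] R.T. Rockafellar, *Convex Analysis* (Princeton University Press, 1970).

[9] H. Tuy, Concave programming under linear constraints, Sov. Math. 5 (1964) 1437–1440.
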